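# Approximate Reinforcement Learning Suffices for Exact Truthfulness in Expectation with Linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine maximizers give strategyproof mechanisms for controlling a Markov decision process. Their incentive guarantee requires an exactly optimal policy, which reinforcement learning does not deliver. We show that approximate optimality is enough.

Suppose that rewards are bounded and linear in $d$ observable features of an episode, and that the designer can run training episodes. Suppose also that some learning algorithm comes within $\delta$ of the optimum, in expectation, for every unit reward vector. For $\delta=\varepsilon/\tilde O(d^{3/2})$, we construct a mechanism in which truthful reporting is exactly a dominant strategy in expectation. It loses at most $\varepsilon$ in normalized affine welfare and calls the algorithm an expected polynomial number of times. Nothing is assumed about the dynamics. With a more accurate learner, it also nearly matches the revenue of any given affine maximizer at every profile.

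We prove two lower bounds. Polynomial cost requires $\delta=\tilde O(\varepsilon/d)$ in general. The random running time is also unavoidable: in one easily learned class of environments, every nearly optimal truthful mechanism with a fixed training budget needs $2^{\Omega(d)}$ episodes.

## 1 Introduction

In dynamic mechanism design, a planner takes a sequence of decisions on behalf of agents whose preferences are private. Curry et al. (2024) model the environment as a *Markov decision process (MDP)* in which each agent reports a reward function. They extend *affine maximizers (AMAs)* to this setting and tune the AMA parameters for revenue, makespan and other goals. They intend the approach for any problem that *reinforcement learning (RL)* can solve, and they propose deep RL as the next step.

There is an obstacle to that program. An AMA is strategyproof because it maximizes its objective exactly. Curry et al. secure this by solving a linear program with known transition probabilities. An RL algorithm only returns a nearly optimal policy, and its errors depend on the reports, so agents can profit by steering those errors. Accordingly, the learned dynamic mechanisms of Lyu et al. (2022) and Qiu et al. (2022) are only approximately truthful.

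In static auctions, a small optimization error can sometimes be repaired by withholding items. MDPs offer no such repair. The achievable occupancy measures lie in a subspace determined by the unknown transitions, and the designer never learns the exact value of even one policy.

We ask whether every environment that can be learned approximately can also be controlled with exact incentives.

### 1.1 Our Contributions

The answer is yes when rewards are bounded and linear in $d$ observable features. This includes arbitrary bounded rewards on a tabular MDP. Throughout, strategyproofness is in expectation over the mechanism and the environment, and agents receive no reward from training episodes.

- **A general reduction (Theorem 4.1).** Any learner with expected error $\varepsilon/\tilde O(d^{3/2})$ on all unit reward vectors yields an exactly strategyproof mechanism with affine welfare loss $\varepsilon$. The expected overhead is polynomial. The learner is a black box, and we need no model of the environment, no free disposal and no bound on the number of states.
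- **Goals other than welfare (Theorem 4.7).** With a more accurate learner, the reduction nearly preserves the revenue of a given AMA at every profile. Under a bounded-density condition, it also nearly preserves every loss that is Lipschitz in the expected features.
- **Accuracy must grow with the dimension (Theorem 5.2).** No general reduction with polynomial cost tolerates learner error above $\tilde O(\varepsilon/d)$.
- **The running time must be random (Theorem 5.3).** There is a class of environments that can be learned to error $\delta$ from $\lceil\log_2(1/\delta)\rceil$ episodes, but in which strategyproofness with welfare loss $1/100$ requires any fixed budget to be $2^{\Omega(d)}$. A polynomial expected budget suffices there by our reduction.

The lower bounds apply to all mechanisms, whether or not they use the learner as a black box. A factor of about $\sqrt d$ remains between the sufficient and the necessary accuracy.

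## 2 Related Work

### 2.1 Learning Dynamic Mechanisms

Lyu et al. (2022) learn dynamic VCG mechanisms offline, and Qiu et al. (2022) learn them online in linear MDPs. Both obtain approximate truthfulness. Their access models differ from ours: the first works from a fixed dataset, and in the second every episode counts toward utility. Dehghan et al. (2026) design strategyproof deep RL for a particular online allocation problem. Curry et al. (2024) regularize the MDP with entropy in order to compute gradients. We also use entropy, but over a menu of policies produced by the learner.

### 2.2 From Approximation Algorithms to Truthful Mechanisms

The closest result is due to Dughmi and Roughgarden (2014). They convert a fully polynomial approximation scheme for a binary packing problem into one that is truthful in expectation. Their guarantee is multiplicative, whereas ours is additive. Their method uses integrality, downward closure and exact knowledge of each solution, none of which is available here. For convex packing problems, Elbassioni, Mehlhorn, and Ramezani (2014) obtain approximate truthfulness from an approximate solver.

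Impossibility results for black-box reductions in other models appear in Chawla, Immorlica, and Lucier (2012), Gergatsouli, Lucier, and Tzamos (2019), and the recent preprint *Query Lower Bounds* (2026).

### 2.3 Exact Sampling from Estimates

The exponential mechanism of McSherry and Talwar (2007) is truthful with suitable payments (Huang and Kannan 2012). Dughmi et al. (2017) implement it exactly when values can only be sampled, using Bernoulli factories (Keane and O'Brien 1994; Huber 2016). Their cost is polynomial in the number of alternatives, which is exponential in our problem.

We use their sampler as a subroutine. We also borrow their device of treating the *mean* of a noisy estimate as a surely accurate number. We combine these with grid walks for nearly log-concave functions (Applegate and Kannan 1991) and sampling by self-reduction (Jerrum, Valiant, and Vazirani 1986). Our routine for steering a learner toward a target feature vector follows Miryoosefi et al. (2019).

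## 3 Preliminaries

### 3.1 Formal Model

**Environment.** All norms are Euclidean, and $\mathbb B$ is the unit ball of $\mathbb R^d$. Running a policy $\pi$ for one episode produces an observed feature vector $\phi\in\mathbb B$ with unknown mean $\nu_\pi$. Lotteries over policies count as policies. Hence the closure $K$ of $\{\nu_\pi\}$ is compact and convex. We write
$$h(u)=\max_{x\in K}\langle u,x\rangle,\qquad D(y)=\min_{x\in K}\|y-x\|.$$

There are $n$ agents. Agent $i$ has a private type $r_i\in\mathbb B$ and values an episode at $\langle r_i,\phi\rangle$.

In a finite-horizon tabular MDP, let $\phi$ list the fraction of steps spent at each state-action pair. Then $d=|S||A|$, $\nu_\pi$ is the normalized occupancy measure, and all bounded reward functions are covered after a polynomial change of units.

**Learner.** A learner is a randomized algorithm that takes a unit vector $u$, may interact with the environment, and returns a policy $\pi$. It is *$\delta$-accurate* in the environment if
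$$\mathbb E\langle u,\nu_\pi\rangle\ge h(u)-\delta\quad\text{for every unit vector }u.$$
A *trial at $u\in\mathbb B$* is a fresh call to the learner on $u/\|u\|$, followed by one episode of the returned policy. If $u=0$, we use a fixed unit vector.

We measure cost in trials and in operations on real numbers, including uniform random draws. All procedures are assumed measurable.

### 3.2 Mechanism Design Desiderata

A mechanism collects reports and runs training episodes. It then runs one episode that counts for the agents, and charges payments with finite means. Utility is reward minus payment.

**Incentive compatibility.** The mechanism is *strategyproof* in an environment if truthful reporting maximizes each agent's expected utility, for every type and all reports of the others. The expectation is taken in the true environment. The guarantee therefore covers agents who know both the dynamics and the learner's errors.

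**Individual rationality.** A truthful agent whose reward is nonnegative on every episode should have nonnegative utility. We will obtain this on every run.

### 3.3 Background on Affine Maximizers

**Definition 3.1 (Affine maximizers).** Given weights $w_i>0$ and a boost $b\in\mathbb R^d$, put
$$R=\sum_i w_ir_i+b,\qquad R_{-i}=R-w_ir_i.$$
The AMA chooses $x^*\in K$ maximizing the *affine welfare* $\langle R,x\rangle$. It charges agent $i$ the amount $(h(R_{-i})-\langle R_{-i},x^*\rangle)/w_i$.

Scaling $(w,b)$ does not change the AMA. We call $(w,b)$ *normalized* if $\sum_iw_i+\|b\|\le1$. In that case $R$ and every $R_{-i}$ lie in $\mathbb B$.

## 4 Dynamic Mechanism Design as Exact Sampling

**Theorem 4.1 (Exact incentives from approximate learning).** Let $0<\varepsilon\le1/2$, let $(w,b)$ be normalized, and put
$$L=6d\ln(10d/\varepsilon),\qquad \delta=\frac{\varepsilon}{20L^{3/2}}.$$
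In every environment in which the learner is $\delta$-accurate, Algorithm 1 below has the following properties.

1. It is strategyproof.
2. It is individually rational on every run, and expected payments are nonnegative.
3. At every profile, its expected affine welfare is at least $h(R)-\varepsilon$.
4. Its expected cost is $n\cdot\mathrm{poly}(d/\varepsilon)$.

*Proof Idea.* For each point $y$ of a grid in feature space, we define a randomized policy that aims at $y$. These policies form a menu that does not depend on the reports. The learner's errors only change what is on the menu, so an exponential mechanism over it is exactly truthful.

The menu is exponentially large and its scores are unknown. However, a quadratic penalty for missing the target puts the scores just below a concave function wherever most of the mass lies. This lets us sample from the menu exactly. The proof is completed in Section 4.2.

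**Corollary 4.2.** For a class of environments as in Section 3.1, the following are equivalent. Here "polynomial" means polynomial in $n$, $d$, the inverse error and the size parameters of the class.

- For every error $\delta$, there is a $\delta$-accurate learner with polynomial expected running time.
- For every error $\varepsilon$ and every normalized $(w,b)$, there is a strategyproof mechanism with affine welfare loss at most $\varepsilon$ and polynomial expected running time.

*Proof.* Theorem 4.1 gives one direction. Conversely, the mechanism for one agent with $w=1$ and $b=0$ is an $\varepsilon$-accurate learner. ∎

Such learners are known for episodic tabular MDPs (Azar, Osband, and Munos 2017) and for linear MDPs with finitely many actions (Jin et al. 2020). In both cases the transitions are unknown.

### 4.1 A Menu Built by the Learner

Set
$$\lambda=\frac{2L}{\varepsilon},\qquad \tau=2\sqrt L,\qquad k=\lceil\lambda\tau\sqrt d\,\rceil,\qquad Y=\tfrac1k\{-k,\dots,k\}^d.$$
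Then
$$L\ge17,\qquad \tau\ge8,\qquad \delta=\frac1{5\lambda\tau},\qquad \ln|Y|\le L. \tag{1}$$
For the last inequality, put $x=10d/\varepsilon\ge20$. Then $L\le x^2$, $\lambda\le x^3$ and $\tau\le2x$, so $2k+1\le4x^5+3\le x^6$.

The *cell* of $y\in Y$ is the closed cube of side $1/k$ centered at $y$. All its points are within distance $1/(2\lambda\tau)$ of $y$.

For a target $y\in[-2,2]^d$, the routine $\mathrm{Aim}(y)$ works as follows. Let $T=\lceil9d/\delta^2\rceil$, $\eta=1/(3\sqrt{dT})$ and $u_1=0$.

1. For $t=1,\dots,T$, run a trial at $u_t$, obtaining a policy $\pi_t$ and features $\phi_t$. Let $u_{t+1}$ be the projection of $u_t+\eta(y-\phi_t)$ onto $\mathbb B$.
2. Return a uniformly random one of the policies $\pi_t$, together with $\bar\phi=\frac1T\sum_t\phi_t$.

Let $X(y)\in K$ be the mean feature vector of the returned policy, averaged over all randomness in the routine. This is a deterministic vector that does not depend on the reports.

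**Lemma 4.3.** For every $y\in[-2,2]^d$,
$$\mathbb E\bar\phi=X(y),\qquad \|y-X(y)\|\le D(y)+2\delta,\qquad \mathbb E\,\big|\|y-\bar\phi\|-D(y)\big|\le4\delta .$$

The proof is in Appendix A. Now define scores, a distribution on $Y$, and a potential:
$$U_R(y)=\lambda\langle R,X(y)\rangle-\frac{\lambda^2}{2}\|y-X(y)\|^2,$$
$$Z_R=\sum_{y\in Y}e^{U_R(y)},\qquad p_R(y)=\frac{e^{U_R(y)}}{Z_R},\qquad \Phi(R)=\frac1\lambda\ln Z_R.$$
The rule $\mathrm{Select}(R)$ draws $y\sim p_R$ and returns the policy from a fresh run of $\mathrm{Aim}(y)$. Its mean feature vector is $m(R)=\sum_yp_R(y)X(y)\in K$.

**Lemma 4.4.** The function $\Phi$ is convex and $\nabla\Phi=m$. For $R\in\mathbb B$,
$$\lambda h(R)-1\le\ln Z_R\le\lambda h(R)+L,\qquad \langle R,m(R)\rangle\ge h(R)-\varepsilon .$$
In particular, $|\Phi(R)-h(R)|\le\varepsilon/2$.

*Proof.* The scores are affine in $R$, which gives convexity and the gradient formula. The upper bound on $\ln Z_R$ follows from $U_R\le\lambda h(R)$ and (1).

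For the lower bound, let $x^*$ maximize $\langle R,\cdot\rangle$ on $K$, and choose $y\in Y$ whose cell contains $x^*$. Lemma 4.3 gives $\|y-X(y)\|\le1/(\lambda\tau)$, so $\|X(y)-x^*\|\le3/(2\lambda\tau)$. Hence
$$U_R(y)\ge\lambda h(R)-\frac{3}{2\tau}-\frac1{2\tau^2}\ge\lambda h(R)-1.$$

Finally, $\ln Z_R$ equals $\mathbb E_{p_R}U_R$ plus the entropy of $p_R$, so it is at most $\lambda\langle R,m(R)\rangle+L$. The welfare loss is therefore at most $(L+1)/\lambda\le\varepsilon$. ∎

### 4.2 Sampling from the Menu

The scores need not be concave in $y$, even with a perfect learner. We dominate them by a concave function. Let $\psi(t)=t^2/2$ for $0\le t\le\tau$, and $\psi(t)=\tau t-\tau^2/2$ for $t\ge\tau$. Fix $R\in\mathbb B$ and define
$$f(y)=\lambda\langle R,y\rangle+\tfrac12\|R\|^2-\psi\big(\lambda D(y+R/\lambda)\big). \tag{2}$$

To estimate $f(y)$ for $y\in Y$, run $\mathrm{Aim}(y+R/\lambda)$ and replace the distance in (2) by $\|y+R/\lambda-\bar\phi\|$. Let $g(y)$ be the mean of this estimate.

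**Lemma 4.5 (Concave envelope).** With $U=U_R$, the following hold.

- (i) The function $f$ is concave on $\mathbb R^d$, and $|f(y')-f(y)|\le1$ whenever $y'$ is in the cell of $y\in Y$.
- (ii) On $Y$, $|g-f|\le1$.
- (iii) On $Y$, $U\le f$. Moreover, $\sum_Ye^{f}\le9\sum_Ye^{U}$.

The proof is in Appendix B. These three properties are all that the sampler needs.

**Theorem 4.6 (Exact sampling from unbiased estimates).** Let $U,g:Y\to\mathbb R$. Suppose that we can draw independent unbiased estimates of their values, all lying in $[-M,M]$ for a known $M\ge3$. If some function $f$ satisfies (i)–(iii), then we can sample exactly from the distribution proportional to $e^U$. The expected number of estimates and operations is $\mathrm{poly}(d,k,M)$.

*Proof Idea.* We choose the coordinates of $y$ one at a time. A random walk gives a noisy estimate of the log-weight of each subgrid. No single estimate is reliable, but its mean is a fixed number that is surely accurate. Bernoulli factories let us run a rejection sampler on these means without ever computing them. The full proof is in Appendix C.

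> **Algorithm 1: Affine maximization with an approximate learner**
>
> **Input:** reports $r_1,\dots,r_n$, normalized $(w,b)$, error $\varepsilon$, a learner.
>
> 1. For each agent $i$, draw $t_i$ uniformly from $[0,1]$. Run one training episode of $\mathrm{Select}(R_{-i}+t_iw_ir_i)$ and record its features $\phi^{(i)}$.
> 2. Run the episode that counts with the policy $\mathrm{Select}(R)$, and record its features $\phi$.
> 3. Charge agent $i$ the amount $\langle r_i,\phi-\phi^{(i)}\rangle$.

Estimating a payment integral at one random point is a standard device (Archer et al. 2003).

*Proof of Theorem 4.1.* Two independent runs of $\mathrm{Aim}(y)$, with averages $\bar\phi$ and $\bar\phi'$, give the unbiased estimate
$$\lambda\langle R,\bar\phi\rangle-\frac{\lambda^2}2\langle y-\bar\phi,\,y-\bar\phi'\rangle$$
of $U_R(y)$. This estimate and the estimate of $g(y)$ are bounded in absolute value by $M=6\lambda^2d$. By Lemma 4.5 and Theorem 4.6, $\mathrm{Select}$ can be implemented exactly on $\mathbb B$ at expected cost $\mathrm{poly}(d/\varepsilon)$. This proves part 4, and Lemma 4.4 proves part 3.

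Since $\nabla\Phi=m$,
$$\mathbb E\langle r_i,\phi^{(i)}\rangle=\int_0^1\langle r_i,m(R_{-i}+tw_ir_i)\rangle\,dt=\frac{\Phi(R)-\Phi(R_{-i})}{w_i}. \tag{3}$$
Suppose that an agent of type $r_i$ reports $r_i'$, and put $R'=R_{-i}+w_ir_i'$. Applying (3) to the report $r_i'$ shows that the agent's expected utility is
$$\frac{\Phi(R')+\langle R-R',\nabla\Phi(R')\rangle-\Phi(R_{-i})}{w_i}.$$
By convexity, this is at most $(\Phi(R)-\Phi(R_{-i}))/w_i$, which is the utility of truthful reporting. This proves part 1.

A truthful agent's realized utility is $\langle r_i,\phi^{(i)}\rangle$, the reward of an episode, so individual rationality holds on every run. The expected payment is
$$\frac{\Phi(R_{-i})-\Phi(R)-\langle R_{-i}-R,\nabla\Phi(R)\rangle}{w_i}\ge0.$$
This proves part 2. ∎

### 4.3 Goals Other Than Welfare

Weights and boosts are usually chosen for some goal other than affine welfare. The reduction carries these goals over as well.

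**Theorem 4.7.** Fix an AMA $(w,b)$ with any tie-breaking rule, and let $0<\varepsilon\le1/2$.

**(a) Revenue.** Scale the parameters so that $\sum_iw_i+\|b\|\le1/2$, and put $\alpha=\varepsilon\min_iw_i/(5n^2)$. Run Algorithm 1 with weights $w_i+\alpha$, boost $b$ and error $\alpha^2$, using a learner as accurate as Theorem 4.1 requires for that error. At every profile, expected revenue and expected social welfare are each at least those of the AMA minus $\varepsilon$.

**(b) Lipschitz losses.** Let $(w,b)$ be normalized, and let $\mathcal L(\boldsymbol r,x)$ be 1-Lipschitz in the mean feature vector $x$. Suppose that, under the prior on types, each coordinate of $R$ has conditional density at most $\kappa$ given the other coordinates. Under the hypotheses of Theorem 4.1,
$$\mathbb E_{\boldsymbol r}\big|\mathcal L(\boldsymbol r,m(R))-\mathcal L(\boldsymbol r,x^*)\big|\le4d\sqrt{\kappa\varepsilon}.$$

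The proof is in Appendix D. Raising the weights in part (a) resolves near-ties in favor of revenue. It plays the role of the familiar small price discount, which Chawla, Hartline, and Kleinberg (2007) attribute to Nisan.

## 5 Lower Bounds

### 5.1 Methods

Both bounds use one agent with type $r\in\mathbb B$, with $w=1$, $b=0$ and $d\ge3$. An episode has a single step: the mechanism plays a unit vector $u$ as its action and observes $\phi$. The mechanism knows the class of environments but not which member it faces. Episode counts include the final episode.

In this section, $m(r)$ denotes the mean final feature vector of an arbitrary mechanism, and $V(r)$ denotes the expected utility of truthful reporting. Strategyproofness means that
$$V(r')\ge V(r)+\langle r'-r,m(r)\rangle\quad\text{for all }r,r'\in\mathbb B. \tag{4}$$
Thus $V$ is convex and 1-Lipschitz, with subgradient $m$. It follows that
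$$V(r')-V(r)=\int_0^1\langle r'-r,\,m(r+t(r'-r))\rangle\,dt. \tag{5}$$

We will contradict these relations by making one environment look different from different reports.

**Lemma 5.1.** Fix a report and a deterministic reference environment in which the mechanism plays at most $N$ episodes in expectation. Let $\xi$ be uniform on the unit sphere of a fixed hyperplane through the origin. Suppose that a second deterministic environment, depending on $\xi$, answers an action $u$ differently only if $\langle u,\xi\rangle>t$, where $t>0$. Then the mean final features in the two environments satisfy
$$\mathbb E_\xi\|m-m_{\mathrm{ref}}\|\le2Ne^{-(d-1)t^2/2}.$$

*Proof.* Use the same internal randomness in both runs. They agree unless the reference run plays some $u$ with $\langle u,\xi\rangle>t$. The reference run is independent of $\xi$. For each of its actions, this event has probability at most $e^{-(d-1)t^2/2}$, by the spherical cap bound (Ball 1997, Lemma 2.2). A union bound finishes the proof. ∎

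### 5.2 Environments and Results

Put $\rho=1/10$. In each environment below, an ordinary action $u$ yields $\rho u$, while a few actions yield a longer vector, which we call a *prize*.

**Two nearby prizes.** For a unit vector $a$ and $s\in[\rho,1]$, let $E(a,s)$ be the environment in which action $u$ yields $sa$ if $s\langle u,a\rangle>\rho$, and yields $\rho u$ otherwise. Let $E(a,s,a',s')$ answer as $E(a,s)$ does when $\langle u,a\rangle\ge\langle u,a'\rangle$, and as $E(a',s')$ does otherwise.

**Theorem 5.2 (Necessary accuracy).** Let $0<\varepsilon\le1/100$ and $0<\delta\le10\varepsilon$, and put $\delta_0=\delta/(100\varepsilon)$. There is a class of environments with a $\delta$-accurate learner that uses no episodes, for which the following holds. If a mechanism is strategyproof on the class, loses at most $\varepsilon$ in welfare, and plays at most $N$ episodes in expectation for every member and report, then
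$$N\ge\frac{\delta_0}{30}\,e^{(d-1)\delta_0/800}.$$
This remains true if the welfare guarantee is required only in members where the learner is exactly optimal.

*Proof Idea.* Reports along $a$ reveal only the first prize, and reports along $a'$ reveal only the second. By (5), a difference of $\delta_0$ in prize length creates a comparable difference in utility. By (4), the average difference is at most $1-\langle a,a'\rangle$. The full proof is in Appendix E.

A general reduction with cost $\mathrm{poly}(d/\varepsilon)$ therefore needs $\delta=O(\varepsilon\log(d/\varepsilon)/d)$. The last sentence of the theorem matters for learners that come without guarantees. No efficient general reduction can be strategyproof for all learners and also nearly optimal whenever the learner is optimal.

**A prize that is occasionally missed.** For orthonormal $v,v'$ and $\theta\in[0,1]$, let $E_\theta(v,v')$ be $E(v,1)$ with one change. If $\langle u,v'\rangle\ge\langle u,v\rangle$, then action $u$ yields $\rho u$ with probability $\theta$, and its usual outcome otherwise. Let $\mathcal C$ be the class of these environments with $\theta\le1/2$.

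**Theorem 5.3 (Fixed budgets).** For every $\delta\in(0,1)$, the class $\mathcal C$ has a $\delta$-accurate learner that uses $\lceil\log_2(1/\delta)\rceil$ episodes. Suppose that a mechanism is strategyproof on $\mathcal C$, loses at most $1/100$ in welfare, and plays at most $N$ episodes whatever it observes. Then
$$N\ge\frac1{30}\,e^{(d-1)/1000}.$$

*Proof Idea.* With a fixed budget, the allocation is a polynomial in $\theta$, as in the classical obstruction to bounded Bernoulli factories. By (5), its integral around a triangle vanishes for $\theta\le1/2$, and hence also for $\theta=1$. But at $\theta=1$, the mechanism collects the prize along one side of the triangle and cannot find it along the return side. The full proof is in Appendix F.

## 6 Conclusion

For bounded rewards that are linear in observable features, approximate RL can replace the exact MDP solver in a dynamic affine maximizer. The resulting mechanism is exactly truthful in expectation, has polynomial expected overhead, and can nearly preserve revenue. In general, such a replacement needs both an accuracy guarantee that tightens with the dimension and a random training budget.

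We have not determined whether the right accuracy is $\varepsilon/d$, $\varepsilon/d^{3/2}$ or something in between. Our polynomial has high degree, so the construction is not yet practical. It also remains to find a comparably general reduction for agents who receive rewards during training.

## A Proof of Lemma 4.3

Given the past and $\pi_t$, the vector $\phi_t$ has mean $\nu_{\pi_t}$. Hence $\mathbb E\bar\phi=X(y)$.

We have $\|y-\phi_t\|\le3\sqrt d$. Projection onto $\mathbb B$ is nonexpansive, so for every $u\in\mathbb B$,
$$\|u_{t+1}-u\|^2\le\|u_t-u\|^2+2\eta\langle u_t-u,\,y-\phi_t\rangle+9d\eta^2.$$
Summing over $t$ and maximizing over $u$ gives
$$\|y-\bar\phi\|\le\frac1T\sum_t\langle u_t,y-\phi_t\rangle+\frac1{2\eta T}+\frac{9d\eta}2.$$
The last two terms add up to $3\sqrt{d/T}\le\delta$. By accuracy of the learner,
$$\mathbb E[\langle u_t,y-\phi_t\rangle\mid u_t]\le\langle u_t,y\rangle-h(u_t)+\delta\le D(y)+\delta.$$
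Therefore $\mathbb E\|y-\bar\phi\|\le D(y)+2\delta$. Jensen's inequality gives the second claim.

Let $\bar\nu=\frac1T\sum_t\nu_{\pi_t}\in K$. The vectors $\phi_t-\nu_{\pi_t}$ are martingale differences with second moment at most 1. Hence $\mathbb E\|\bar\phi-\bar\nu\|\le T^{-1/2}\le\delta$.

The variable $W=\|y-\bar\phi\|-D(y)$ satisfies $\mathbb EW\le2\delta$ and $W\ge-\|\bar\phi-\bar\nu\|$. Thus
$$\mathbb E|W|=\mathbb EW+2\,\mathbb E\max(-W,0)\le4\delta.\qquad∎$$

## B Proof of Lemma 4.5

The function $\psi$ is convex, nondecreasing and $\tau$-Lipschitz, and $\psi(t)\le t^2/2$. The function $D$ is convex and 1-Lipschitz. Hence $f$ is concave, with Lipschitz constant at most $\lambda(1+\tau)\le2\lambda\tau$. This proves (i).

Lemma 4.3 gives $|g-f|\le4\delta\lambda\tau\le1$, which is (ii).

For (iii), complete the square. For every $x$,
$$\lambda\langle R,x\rangle-\frac{\lambda^2}2\|y-x\|^2=\lambda\langle R,y\rangle+\frac12\|R\|^2-\frac{\lambda^2}2\|y+R/\lambda-x\|^2. \tag{6}$$
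Taking $x=X(y)\in K$ gives $U(y)\le f(y)$. To compare the two sums, we split $Y$ according to $t=\lambda D(y+R/\lambda)$.

**Points with $t>\tau$.** We have $\lambda\langle R,y+R/\lambda\rangle\le\lambda h(R)+t$. Since $t-\psi(t)$ decreases for $t\ge1$, and $\tau\ge8$,
$$f(y)\le\lambda h(R)+\tau-\frac{\tau^2}2\le\lambda h(R)-\frac{3L}2.$$
By (1) and Lemma 4.4, these points contribute at most $e^{\lambda h(R)-L/2}\le Z_R$ to $\sum_Y e^f$.

**Points with $t\le\tau$.** Here $f(y)$ is the maximum of (6) over $x\in K$. Let $x_0$ be the projection of $y$ onto $K$, and put
$$c_0=\lambda\langle R,x_0\rangle-\frac{\lambda^2}{2}D(y)^2.$$
By convexity of $K$,
$$\|y-x\|^2\ge D(y)^2+\|x-x_0\|^2\quad\text{for all }x\in K. \tag{7}$$
It follows that $f(y)\le c_0+\max_{s\ge0}(s-s^2/2)=c_0+\frac12$.

Next, $\lambda D(y)\le\tau+1$. Applying (7) and Lemma 4.3 to $X(y)$ gives
$$\lambda^2\|X(y)-x_0\|^2\le\lambda^2\big(\|y-X(y)\|^2-D(y)^2\big)\le4\lambda^2\delta\,(D(y)+\delta)\le\frac{4(\tau+2)}{5\tau}\le1.$$
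Therefore $U(y)\ge c_0-1-\frac12\ge f(y)-2$.

Adding the two cases gives $\sum_Ye^f\le(1+e^2)Z_R\le9Z_R$. ∎

## C Proof of Theorem 4.6

### C.1 Published Tools

We use four known results.

**Exponential race** (Dughmi et al. 2017, Theorem 3.4 of the arXiv version, after rescaling). Suppose that we can sample $J$ distributions on $[-M,M]$, where $M\ge3$, with means $c_1,\dots,c_J$. Then we can output $j$ with probability exactly $e^{c_j}/\sum_ie^{c_i}$, at expected cost $\mathrm{poly}(J,M)$.

**Doubling** (Huber 2016, Theorem 1). Suppose that a coin has unknown bias $t$, with $2t\le1-\zeta$ for a known $\zeta>0$. Then we can flip a coin of bias exactly $2t$, using at most $19/\zeta$ flips in expectation.

**Isoperimetry** (Dyer and Frieze 1991; Lovász and Simonovits 1993). Let $F$ be log-concave on a convex body of diameter at most $\Delta$. For every measurable partition of the body into $Q_1,Q_2,Q_3$,
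$$\int_{Q_3}F\ge\frac{2\operatorname{dist}(Q_1,Q_2)}{\Delta}\min\Big\{\int_{Q_1}F,\int_{Q_2}F\Big\}.$$

**Mixing** (Sinclair and Jerrum 1989). Consider a finite lazy reversible chain with stationary law $\mu$ and conductance $\gamma$. After $t$ steps from any state, its law is within $(1-\gamma^2/2)^t/\min_y\mu(y)$ of $\mu$ in total variation.

Every subroutine call below uses fresh randomness, and the decision to make a call depends only on the past. Bounds on expected costs therefore multiply when subroutines are nested. The depth of nesting is constant.

### C.2 Weights of Subgrids

A *prefix* $z$ of length $j\in\{0,\dots,d\}$ fixes the first $j$ coordinates of a grid point. Let $Y_z$ be the set of points of $Y$ with that prefix, and put
$$\Lambda(z)=\ln\sum_{y\in Y_z}e^{g(y)}.$$

**Claim.** For each $z$, we can sample a random variable bounded in absolute value by $M+\ln|Y|$, whose mean $\ell(z)$ satisfies $|\ell(z)-\Lambda(z)|\le1/d$. The expected cost is $\mathrm{poly}(d,k,M)$. For $j=d$, we have $\ell(z)=g(z)$.

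*Proof.* For $j=d$, use the given estimate of $g$. Otherwise, let $q=d-j$. For $\beta\in[0,1]$, let $\mu_\beta$ be the distribution on $Y_z$ proportional to $e^{\beta g}$.

Consider the following chain on $Y_z$. With probability $1/2$, it stays at its current point $y$. Otherwise, it picks one of the $2q$ grid directions uniformly. If the neighbor $y'$ in that direction lies in $Y_z$, it moves there with probability
$$\frac{e^{\beta g(y')}}{e^{\beta g(y)}+e^{\beta g(y')}}.$$
An exponential race implements this step exactly. The chain is lazy and reversible with respect to $\mu_\beta$. By (i) and (ii), neighboring points have $|g(y)-g(y')|\le4$. Each move to a neighbor thus has probability at least $1/(4q(1+e^4))$.

We now bound the conductance. Work in the $q$-dimensional slice determined by $z$. The cells of $Y_z$ in this slice form a cube of diameter at most $3\sqrt q$. The function $F=e^{\beta f}$ is log-concave. On the cell of $y$, it is within a factor $e^2$ of $e^{\beta g(y)}$.

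Fix a nonempty $S\subset Y_z$ with $\mu_\beta(S)\le1/2$. Let $\partial S$ be the set of neighboring pairs $(y,y')$ with $y\in S$ and $y'\notin S$. The common facets of these pairs separate the cells of $S$ from the other cells.

Take $Q_3$ to be the $\zeta$-neighborhood of these facets in the cube. Take $Q_1$ and $Q_2$ to be what remains of the two sides, so that $\operatorname{dist}(Q_1,Q_2)\ge2\zeta$. Applying isoperimetry and letting $\zeta\to0$ gives
$$e^2k^{-(q-1)}\sum_{(y,y')\in\partial S}\mu_\beta(y)\ \ge\ \frac{2}{3\sqrt q}\,e^{-2}k^{-q}\mu_\beta(S).$$
The conductance is therefore $\Omega(1/(kd^{3/2}))$. Also, $\mu_\beta(y)\ge e^{-2M}/|Y|$ for every $y$. Hence a fixed polynomial number of steps brings the chain within $1/(2Md)$ of $\mu_\beta$, for every $\beta$.

Differentiating $\ln\sum_{Y_z} e^{\beta g}$ in $\beta$ gives
$$\Lambda(z)=\ln|Y_z|+\int_0^1\mathbb E_{\mu_\beta}[g]\,d\beta .$$
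Our estimator draws $\beta$ uniformly and runs the chain from a fixed state for the above number of steps. It returns $\ln|Y_z|$ plus a fresh estimate of $g$ at the final state. Its mean differs from $\Lambda(z)$ by at most $2M/(2Md)=1/d$. ∎

### C.3 Exact Descent

Arrange the prefixes in a tree rooted at the empty prefix $\varnothing$. Below each full prefix $y\in Y$, attach one terminal node $\bar y$. Define
$$c(z)=\ell(z)+2+\frac{3(d-j)}d\quad\text{for }z\text{ of length }j,\qquad c(\bar y)=U(y).$$
These are deterministic numbers with polynomially bounded unbiased estimates.

We claim that every nonterminal node satisfies
$$S_z:=\sum_{z'\text{ child of }z}e^{c(z')-c(z)}\le e^{-1/d}. \tag{8}$$
For $j<d$, we have $\sum_{z'}e^{\Lambda(z')}=e^{\Lambda(z)}$, so the Claim gives $S_z\le e^{2/d-3/d}$. For $j=d$, we have $U(y)\le f(y)\le g(y)+1=c(y)-1$. This proves (8).

We can flip a coin of bias exactly $S_z$ as follows. Run an exponential race among $z$ and its children, with scores $c$. Some child wins with probability $t=S_z/(1+S_z)$. By (8),
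$$2t=1-\frac{1-S_z}{1+S_z}\le1-\frac1{4d},$$
so doubling provides a coin of bias $2t$. Draw $I\ge1$ with $\Pr[I=i]=2^{-i}$, and report heads if $I$ flips of the doubled coin are all heads. The probability of heads is
$$\sum_{i\ge1}2^{-i}(2t)^i=\frac t{1-t}=S_z.$$

A *pass* starts at the root. At a nonterminal node $z$, it flips the coin of bias $S_z$. On tails, the pass fails. On heads, it moves to a child chosen by a fresh exponential race among the children, with scores $c$.

A pass thus moves from $z$ to $z'$ with probability $e^{c(z')-c(z)}$. These factors telescope, so it reaches $\bar y$ with probability exactly $e^{U(y)-c(\varnothing)}$. Repeating passes until one succeeds gives the required distribution.

Each pass has at most $d+1$ steps, and each node has at most $2k+1$ children. Finally, $c(\varnothing)\le\Lambda(\varnothing)+6$, while (ii) and (iii) give $e^{\Lambda(\varnothing)}\le9e\sum_Ye^U$. A pass therefore succeeds with probability at least $e^{-7}/9$, and the expected total cost is polynomial. ∎

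## D Proof of Theorem 4.7

**(a)** Let $s=\sum_ir_i$ and $w_i'=w_i+\alpha$. Put $R'=R+\alpha s$ and $R'_{-i}=R'-w_i'r_i$. The new parameters are normalized because $n\alpha\le1/2$.

Since $m(R')\in K$, Lemma 4.4 with error $\alpha^2$ gives
$$\alpha\langle s,m(R')\rangle=\langle R',m(R')\rangle-\langle R,m(R')\rangle\ge h(R')-\alpha^2-h(R)\ge\alpha\langle s,x^*\rangle-\alpha^2.$$
Social welfare thus falls by at most $\alpha\le\varepsilon$.

Agent $i$'s expected utilities under the AMA and under Algorithm 1 are, respectively,
$$V_i=\frac{h(R)-h(R_{-i})}{w_i},\qquad V_i'=\frac{\Phi(R')-\Phi(R'_{-i})}{w_i'}.$$
The function $h$ is 1-Lipschitz, and $|\Phi-h|\le\alpha^2/2$ on $\mathbb B$. Hence $|V_i|\le1$ and $|w_i'V_i'-w_iV_i|\le\alpha^2+2n\alpha$. It follows that
$$|V_i'-V_i|\le\frac{\alpha^2+3n\alpha}{\min_jw_j}.$$
Revenue is social welfare minus the sum of the utilities. It therefore falls by at most
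$$\alpha+\frac{n(\alpha^2+3n\alpha)}{\min_jw_j}\le\frac{5n^2\alpha}{\min_jw_j}=\varepsilon.$$

**(b)** Both $x=m(R)$ and $x=x^*$ lie in $K$ and satisfy $\langle R,x\rangle\ge h(R)-\varepsilon$. For both, and for every $v\in\mathbb R^d$,
$$h(R+v)\ge h(R)-\varepsilon+\langle v,x\rangle.$$
Take $v=\pm\zeta e_j$, where $\zeta>0$ and $e_j$ is the $j$th coordinate vector. The $j$th coordinates of the two points then lie in a common interval of length
$$\frac{h(R+\zeta e_j)+h(R-\zeta e_j)-2h(R)+2\varepsilon}{\zeta}.$$

Since $h$ is convex and 1-Lipschitz, the second difference in the numerator is nonnegative, and its integral over $R_j\in\mathbb R$ is at most $2\zeta^2$. The density bound gives
$$\mathbb E|m_j(R)-x_j^*|\le2\kappa\zeta+\frac{2\varepsilon}{\zeta}.$$
Set $\zeta=\sqrt{\varepsilon/\kappa}$, sum over $j$, and use the Lipschitz property of $\mathcal L$. ∎

## E Proof of Theorem 5.2

Multiplying all feature vectors by $100\varepsilon$ scales values, errors and payments by the same factor. It is therefore enough to treat $\varepsilon=1/100$ and $\delta=\delta_0\le1/10$.

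The class consists of all $E(a,s)$, together with all $E(a,s,a',s')$ with $|s-s'|\le\delta$. On input $u$, the learner returns the action $u$. This is exactly optimal in $E(a,s)$.

In $E(a,s,a',s')$, suppose that $\langle u,a\rangle\ge\langle u,a'\rangle$. The learner earns $\max\{\rho,s\langle u,a\rangle\}$, and the other prize is worth $s'\langle u,a'\rangle\le s\langle u,a\rangle+\delta$. The opposite case is symmetric. Hence the learner is $\delta$-accurate.

**Choosing the lengths.** Let $m_{a,s}$ be the mechanism's allocation in $E(a,s)$. With $a$ uniform on the sphere, define
$$G(s)=\mathbb E_a\int_0^1\langle a,m_{a,s}(ta)\rangle\,dt.$$
All outcomes of $E(a,\rho)$ have norm $\rho$, so $G(\rho)\le0.1$. In $E(a,1)$, the integrand is always at least $-\rho$, and the welfare guarantee makes it at least $0.9$ for $t\ge0.1$. Hence $G(1)\ge0.8$.

Split $[\rho,1]$ into at most $1/\delta$ intervals of length at most $\delta$. One of them, say $[s,s']$, satisfies
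$$G(s')-G(s)\ge0.7\,\delta. \tag{9}$$

**Hiding each prize from the other.** Draw a uniformly random pair of unit vectors with $\langle a,a'\rangle=1-\delta/2$. Let $m$ and $V$ refer to $E(a,s,a',s')$. Write
$$a'=(1-\delta/2)\,a+\sigma\xi,$$
where $0<\sigma\le\sqrt\delta$ and, given $a$, the vector $\xi$ is uniform on the unit sphere of $a^\perp$.

This environment answers $u$ differently from $E(a,s)$ only if $\langle u,a'\rangle\ge\langle u,a\rangle$ and one of the two answers is a prize. In that case $\langle u,a'\rangle>\rho$, and
$$\sigma\langle u,\xi\rangle=\langle u,a'\rangle-(1-\delta/2)\langle u,a\rangle\ge\frac\delta2\langle u,a'\rangle>\frac{\rho\delta}2.$$
Thus $\langle u,\xi\rangle>\rho\sqrt\delta/2$. Put $p=Ne^{-(d-1)\delta/800}$. For every $t\in[0,1]$, Lemma 5.1 and the symmetric argument give
$$\mathbb E\|m(ta)-m_{a,s}(ta)\|\le2p,\qquad \mathbb E\|m(ta')-m_{a',s'}(ta')\|\le2p. \tag{10}$$

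**Comparing utilities.** Apply (5) along the segments from $0$ to $a$ and from $0$ to $a'$. By (9) and (10),
$$\mathbb E[V(a')-V(a)]\ge0.7\,\delta-4p.$$
On the other hand, $\|a'-a\|\le1$ and $\mathbb E[a'-a\mid a']=(\delta/2)\,a'$. By (4) and (10),
$$\mathbb E[V(a')-V(a)]\le\mathbb E\langle a'-a,m(a')\rangle\le\mathbb E\langle a'-a,m_{a',s'}(a')\rangle+2p\le\frac\delta2+2p.$$
Hence $p\ge\delta/30$, as required. The welfare guarantee was used only in the environments $E(a,1)$, where the learner is exactly optimal. ∎

## F Proof of Theorem 5.3

**The learner.** On input $u$, play $u$ for $\lceil\log_2(1/\delta)\rceil$ episodes. If an outcome of norm 1 appears, it is $v$. In that case return the action $v$, which always yields $v$. Otherwise, return $u$.

If $\langle u,v\rangle\le\rho$, the action $u$ is returned and is optimal. If $\langle u,v\rangle>\rho$, the optimal action $v$ is found except with probability at most $\delta$, and a failure loses at most 1. The learner is thus $\delta$-accurate on $\mathcal C$.

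**Extending integrability to $\theta=1$.** Fix $v$ and $v'$, and let $m_\theta$ be the mechanism's allocation in $E_\theta(v,v')$. The environment can be simulated with $N$ independent coins of bias $\theta$, one for each episode. Conditioning on these coins gives
$$m_\theta(r)=\sum_{\omega\in\{0,1\}^N}\theta^{|\omega|}(1-\theta)^{N-|\omega|}\,m^\omega(r),$$
where the bounded functions $m^\omega$ do not depend on $\theta$.

The line integral of $m_\theta$ around the triangle
$$0\ \to\ v/3\ \to\ (v+2v')/3\ \to\ 0$$
is therefore a polynomial in $\theta$. By (5), it vanishes on $[0,1/2]$. Hence it vanishes at $\theta=1$.

We now average this integral at $\theta=1$ over a uniformly random orthonormal pair $(v,v')$. Put $p=Ne^{-(d-1)/1000}$.

**First side.** Condition on $v$, and use $E_0(v,v')=E(v,1)$ as the reference environment. It differs from $E_1(v,v')$ only on actions with $\langle u,v'\rangle>\rho$. Lemma 5.1 gives $\mathbb E\|m_1(tv)-m_0(tv)\|\le2p$.

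The quantity $\langle v,m_0(tv)\rangle$ is always at least $-\rho$. By the welfare guarantee, it is at least $0.8$ for $t\ge1/20$. This side thus contributes at least
$$0.8\Big(\frac13-\frac1{20}\Big)-\frac\rho{20}-\frac{2p}3\ \ge\ 0.2216-\frac{2p}3.$$

**Second side.** The displacement is $2v'/3$, and every outcome satisfies $|\langle v',\phi\rangle|\le\rho$. This side contributes at least $-2\rho/3\ge-0.0667$.

**Third side.** Put
$$a=\frac{v+2v'}{\sqrt5},\qquad \xi=\frac{2v-v'}{\sqrt5}.$$
Reports on this side are multiples of $a$. Given $a$, the vector $\xi$ is uniform on the unit sphere of $a^\perp$.

Use as reference the environment that answers every action $u$ with $\rho u$. The environment $E_1(v,v')$ differs from it only if $\langle u,v\rangle>\rho$ and $\langle u,v'\rangle<\langle u,v\rangle$. These two inequalities imply $\langle u,\xi\rangle>\rho/\sqrt5$. By Lemma 5.1, $\mathbb E\|m_1(ta)\|\le\rho+2p$.

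The side has length $\sqrt5/3$, so it contributes at least $-0.0746-1.5p$.

Adding the three sides gives $0\ge0.08-2.2p$. Hence $p\ge1/30$, which is the claimed bound. ∎
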